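\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\WP}{\mathbb{WP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\title{Condorcet's Jury Theorem with Abstention:\\ General Beliefs and Interim Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condorcet's Jury Theorem can fail when voting is costly. Ghalme and Meir considered $N$ voters who estimate their pivotality as $\min\{q,m^{-\alpha}n^{-\beta}\}$, where $m$ is the expected margin and $n$ the expected turnout. They showed that in non-trivial equilibria the expected leader wins with probability tending to one exactly when $\beta/\alpha<1/2$.

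We first extend this characterization to every shared tie-sensitive estimate, with no smoothness assumptions. We compute the lower and upper limits of the winning probability whenever the equilibrium cost threshold converges to a point of $(0,q)$ with positive turnout, outside a countable set of points that depends only on the estimate.

We then show that $1/2$ is the first in a sequence of sharp thresholds. Let the voters be called in a fixed number $R$ of rounds, with the count published and the equilibrium recomputed after each round. Suppose that both candidates have zero-cost supporters, and that the better candidate trails among these but leads at some cost threshold below $q$. Then some schedule has an equilibrium electing her with probability tending to one if and only if $\beta/\alpha<1-2^{-R}$. In that case the least error probability is $\exp(-\Theta(N^{\kappa}))$, where $\kappa=1-(\beta/\alpha)/(1-2^{-R})$. The lower bounds cover all equilibria and adaptive schedules. Both bounds come from a theorem that allows every voter her own pivotality estimate.
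\end{abstract}

\section{Introduction}

Suppose that $N$ people choose between alternatives $A$ and $B$ by majority, and that each of them independently favours $A$ with some fixed probability above one half. Condorcet's Jury Theorem says that $A$, the \emph{better} alternative, is then chosen with probability tending to one as $N$ grows.

The argument needs the ballots to be a fair sample of the preferences. When voting takes effort this may fail, since the supporters of $A$ may find it more costly than those of $B$. Moreover, a single ballot rarely decides a large election, so a rational voter has little reason to pay any cost. This is the paradox of voting~\cite{Downs57}.

Ghalme and Meir~\cite{GM24} showed that voters who overestimate their influence can sustain a large turnout, but only in elections that are nearly tied. Whether a jury theorem survives then depends on how the small expected lead compares with the noise in the count. We ask three questions: (1) what is the winning probability under an arbitrary estimate of influence? (2) what changes when voters use different estimates? and (3) where the jury theorem fails, can it be recovered without changing the costs, the estimates or the majority rule? We begin with the relevant earlier work.

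\paragraph{Perceived pivotality:} In the calculus of voting~\cite{Downs57,RO68}, a citizen votes if her probability of being pivotal is at least her normalized cost. In~\cite{GM24} this probability is replaced by a shared heuristic $p(n,m)$ of the expected turnout $n$ and margin $m$. Non-trivial equilibria then approach \emph{pivot points}, which are cost thresholds $c^*$ at which the candidates have equal support. The main result of that paper (its Proposition~6) concerns $p(n,m)=\min\{q,m^{-\alpha}n^{-\beta}\}$ and smooth support functions. At a pivot point $c^*<q$, the winning probability of the expected leader tends to $1$, to $\Phi((c^*)^{-1/\alpha})$ or to $1/2$, according as $\beta/\alpha$ is below, at or above $1/2$. Here $\Phi$ is the standard normal CDF.

The subsequent version~\cite[Theorem~10]{MG26} allows other shared heuristics, and classifies an equilibrium by the speed at which its thresholds $c_N$ approach $c^*$. That criterion refers to the equilibrium itself, and it relies on the margin being proportional to $|c_N-c^*|$. The speed is worked out there for the polynomial heuristic and for a model of altruistic voters.

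\paragraph{Voting in rounds:} Sequential voting with rational voters and costly participation is studied in~\cite{Bat05,BBM15,Vor20}. In Assessment Voting~\cite{GMT17}, a small subsidized group votes first, and its published result discourages everyone else. A two-round vote on a small sample, with a supermajority requirement, is sketched in~\cite[Section~7]{GM24}. Our rounds use no subsidy, and every citizen has one vote of equal weight. The large group goes first, and the later groups correct the noise in its count.

\paragraph{Re-solving:} Correcting accumulated noise at a few late moments is a known idea in revenue management~\cite{RW08,JK12,BW20}. There, re-solving a linear program $M$ times over a horizon $T$ gives a loss of roughly $T^{2^{-M}}$~\cite{JK12,LWZ24}. We borrow the shape of our schedules from this literature. In an election nobody controls the later decisions, so the correction has to arise in equilibrium.

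\paragraph{Contributions} Theorem~\ref{thm:shared} answers the first question in the one-round model of~\cite{GM24}. For any shared tie-sensitive heuristic it expresses the lower and upper limits of the winning probability through the heuristic and $c^*$ alone. The formula is exact for all but countably many $c^*\in(0,q)$, and gives two-sided bounds at the others. It yields necessary and sufficient conditions on the heuristic for a jury theorem (Corollary~\ref{cor:iff}). Theorem~\ref{thm:diverse} treats voters with different heuristics, when their aggregate behaviour has a continuous scaling limit.

Our main result is Theorem~\ref{thm:main}. It applies to elections with $R$ rounds, individual heuristics, and zero-cost voters on both sides. It bounds the least possible error from above and below in terms of the largest lead at which $A$ still attracts more voters than $B$. For the polynomial heuristic the bounds match. If $A$ trails among zero-cost voters and leads at some threshold below $q$, the phase transition moves from
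\[
\beta/\alpha=\tfrac12\qquad\text{to}\qquad \beta/\alpha=1-2^{-R}
\]
(Corollary~\ref{cor:poly}). The case $\alpha=1$, $\beta=\frac12$ is the leading example of failure in~\cite{GM24}. Here one interim count lowers the error from a positive constant to $\exp(-\Theta(N^{1/3}))$. Theorem~\ref{thm:far} finds the same threshold for non-trivial equilibria of voters who anticipate later rounds exactly, under fixed schedules and a strictly increasing crossing of the supports.

As in~\cite{GM24}, a jury theorem asserts that a good equilibrium exists, and $B$ may win in other equilibria. The higher threshold is due to the published counts. With a single round, $1/2$ cannot be improved.

\section{Model}

There are $N$ voters with i.i.d.\ types $(T_i,c_i,p_i)$. Here $T_i\in\{A,B\}$ is the preferred candidate, $c_i\in[0,1]$ is the cost of voting, and $p_i$ is described below. We assume that, given $T_i$ and $p_i$, the cost has no atoms in $(0,1]$. Voters with $c_i=0$ are \emph{core supporters}. We think of $A$ as the candidate preferred by more voters, although the proofs do not use this.

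\paragraph{Perceived pivotality}
A \emph{perceived pivotality model} (PPM) is a continuous function $p:(0,\infty)\times[0,1]\to[0,1]$ that is non-increasing in both arguments. Voter $i$ holds the PPM $p_i$. If she expects turnout $n$ and margin $m$, she votes for $T_i$ when $c_i\le p_i(n,m)$ and abstains otherwise. The PPM is \emph{shared} if all voters hold the same one, as in~\cite{GM24}.

\paragraph{Support functions}
Define
\[
S_T(n,m):=\Pr[T_i=T,\ c_i\le p_i(n,m)],\qquad S:=S_A+S_B,\qquad D:=S_A-S_B .
\]
Each $S_T$ is non-increasing in both arguments, and is continuous by dominated convergence. For a shared PPM we also write $s_T(c):=\Pr[T_i=T,\ c_i\le c]$, $s:=s_A+s_B$ and $d:=s_A-s_B$. Then $S=s\circ p$ and $D=d\circ p$. A \emph{pivot point} is a $c\in(0,1)$ with $d(c)=0<s(c)$.

Except in Lemma~\ref{lem:normal} and Section~\ref{sec:shared}, we assume that \emph{both candidates have core supporters}: for some $s_0>0$,
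\begin{equation}\label{eq:core}
\Pr[T_i=A,\ c_i=0]\ge s_0\quad\text{and}\quad\Pr[T_i=B,\ c_i=0]\ge s_0 .
\end{equation}

\subsection{Issues, Elections and Rounds}

An \emph{issue} is a distribution of types, and an \emph{election} is an issue together with $N$. Voters are called in the order $1,\dots,N$, in at most $R$ rounds. Round $r$ calls $N_r\ge1$ voters, and $M_r$ is the number of voters not yet called when it starts. Thus $M_1=N$ and $M_{r+1}=M_r-N_r$, and voting ends when $M_{r+1}=0$. After round $r$, the number $V_r$ of votes cast so far and the lead $L_r$ of $A$ over $B$ are published ($V_0=L_0=0$). The published counts form the \emph{history}. A \emph{schedule} specifies each $N_r$ as a function of the history before round $r$. It is \emph{fixed} if it ignores the history. Candidate $A$ wins if her final lead is positive, and $\WP_A$ denotes the probability of this event.

Each round starts at a \emph{position} $(v,L,M)=(V_{r-1},L_{r-1},M_r)$. The voters treat what remains as an election in which $A$ has a head start of $L$.

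\begin{definition}[Forecast and equilibrium]
A \emph{forecast} at $(v,L,M)$ is a pair $(n,\mu)\in(0,\infty)\times[-1,1]$ such that
\begin{equation}\label{eq:forecast}
n=v+M\,S(n,|\mu|),\qquad \mu n=L+M\,D(n,|\mu|).
\end{equation}
An \emph{equilibrium} assigns a forecast to every history at which a round starts. A voter called in that round votes iff $c_i\le p_i(n,|\mu|)$.
\end{definition}

So $n$ and $\mu n$ are the expected final turnout and lead if all remaining voters act on the current forecast. Section~\ref{sec:far} considers voters who also anticipate later revisions. With one round and a shared PPM, \eqref{eq:forecast} is the equilibrium condition of~\cite{GM24}. Indeed, the \emph{threshold} $c=p(n,|\mu|)$ then satisfies $n=Ns(c)$ and $\mu=d(c)/s(c)$.

\paragraph{Jury theorems}
Let $\Err_R(N)$ be the infimum of $1-\WP_A$ over all schedules with at most $R$ rounds and all their equilibria. The issue admits a \emph{jury theorem in $R$ rounds} if $\Err_R(N)\to0$. Throughout, the issue and $R$ are fixed as $N\to\infty$, and constants may depend on them.

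\section{Perceived Pivotality Models}

Following~\cite{GM24}, a PPM is \emph{$q$-tie-sensitive} if $p(n,0)\ge q>0$ for all $n$. It has \emph{weakly vanishing pivotality} if $p(n,m)\to0$ as $n\to\infty$ for every $m>0$. We describe a tie-sensitive PPM by the largest lead, in votes, at which a voter of given cost still turns out.

\begin{definition}[Window]
For a $q$-tie-sensitive PPM and $c\in(0,q)$, let
\[
W(n,c):=n\cdot\max\{m: p(n,m)\ge c\},\qquad
\ul z(c):=\liminf_{n\to\infty}\frac{W(n,c)}{\sqrt n},\qquad
\ol z(c):=\limsup_{n\to\infty}\frac{W(n,c)}{\sqrt n}.
\]
The point $c$ is \emph{regular} if $\ul z$ and $\ol z$, as maps into $[0,\infty]$, are both continuous at $c$.
\end{definition}

Both maps are non-increasing, so all but countably many points are regular.

\begin{example}[Polynomial PPM]\label{ex:poly}
Let $p(n,m)=\min\{q,m^{-\alpha}n^{-\beta}\}$ with $q\in(0,1]$ and $\alpha,\beta>0$. We call $\gamma:=\beta/\alpha$ its \emph{exponent}. Then $W(n,c)=\min\{n,c^{-1/\alpha}n^{1-\gamma}\}$. Hence $\ul z(c)=\ol z(c)$ equals $\infty$, $c^{-1/\alpha}$ or $0$ according as $\gamma$ is below, at or above $\frac12$. Every point is regular.
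\end{example}

\begin{example}[A PPM with three scales]\label{ex:three}
Let $p(n,m)=\frac13\big(e^{-mn^{1/4}}+e^{-mn^{1/2}}+e^{-mn}\big)$. Then $p(n,z/\sqrt n)\to(1+e^{-z})/3$ for $z>0$. Hence $\ul z(c)=\ol z(c)$ equals $\infty$ for $c\le\frac13$, $-\ln(3c-1)$ for $\frac13<c<\frac23$, and $0$ for $c\ge\frac23$.
\end{example}

When PPMs differ between voters, we use an aggregate counterpart of the window. A \emph{scale} is a continuous function $\lambda:[1,\infty)\to(0,\infty)$ such that $\lambda(n)\to\infty$, $\lambda(n)/n\to0$, and $\lambda(n')/\lambda(n)$ is bounded over $\frac12\le n'/n\le2$.

\begin{definition}[Reach]
A scale $\lambda$ is a \emph{lower reach} of the issue if $\liminf_{n\to\infty}D(n,\lambda(n)/n)>0$. It is an \emph{upper reach} if, for all large $n$, we have $D(n,m)\le0$ whenever $\lambda(n)/n\le m\le1$.
\end{definition}

In words, $A$ attracts more voters than $B$ when the expected lead equals a lower reach. She has no such advantage when it exceeds an upper reach.

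\section{Characterizing Equilibria}

We first reduce \eqref{eq:forecast} to one equation in one unknown.

\begin{lemma}\label{lem:exist}
Fix a position $(v,L,M)$. For each $m\in[0,1]$ the equation $n=v+MS(n,m)$ has a unique solution $\nu(m)$. It lies in $[v+2s_0M,\,v+M]$ and is continuous in $m$. The forecasts are the pairs $(\nu(|\mu|),\mu)$ for which $\mu$ is a zero of
\[
h(\mu):=L+M\,D(\nu(|\mu|),|\mu|)-\mu\,\nu(|\mu|).
\]
There is a forecast with largest $\mu$, which we call the \emph{top forecast}. If $h(\mu_0)\ge0$, the top forecast has $\mu\ge\mu_0$.
\end{lemma}
\begin{proof}
The map $n\mapsto n-v-MS(n,m)$ is continuous and strictly increasing. It is non-positive at $v+2s_0M$ and non-negative at $v+M$. This gives $\nu$, which is continuous because it is bounded and has a closed graph. Since $|L+MD|\le v+MS=\nu$, we have $h(-1)\ge0\ge h(1)$. The zeros of $h$ therefore form a non-empty compact set. The last claim is the intermediate value theorem on $[\mu_0,1]$.
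\end{proof}

Next we collect estimates on the count. Let $\xi$ be a sum of $k$ i.i.d.\ variables with values in $\{-1,0,1\}$, minus its mean, and let $\sigma^2$ be its variance. Hoeffding's inequality~\cite{Hoe63} bounds each of $\Pr[\xi\le-x]$ and $\Pr[\xi\ge x]$ by $e^{-x^2/(2k)}$ for $x\ge0$. The centered summands are at most $2$ in absolute value, so the Berry--Esseen theorem~\cite[XVI.5]{Fel71} gives
\begin{equation}\label{eq:BE}
\sup_x\big|\Pr[\xi\le x]-\Phi(x/\sigma)\big|\le 6/\sigma .
\end{equation}
If the values $1$ and $-1$ both have probability at least $s_0$, then $2s_0k\le\sigma^2\le k$. By \eqref{eq:core}, this applies to the votes of any round, conditionally on the history. The next two lemmas are standard estimates, proved in the Appendix.

\begin{lemma}\label{lem:normal}
Every one-round equilibrium $(n,\mu)$ satisfies $|\WP_A-\Phi(\mu\sqrt n)|\le C/\sqrt n$, where $C$ is an absolute constant. The same holds for $B$ with $-\mu$ in place of $\mu$.
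\end{lemma}

\begin{lemma}\label{lem:tail}
Suppose the values $1$ and $-1$ both have probability at least $s_0$. If $k\ge4/s_0^2$ and $0\le x\le s_0k$, then $\Pr[\xi\le-x]\ge\frac12\exp\big(-(4+x^2/k)/s_0\big)$.
\end{lemma}

Finally, let $\calC$ be the event that for every $k\le N$, the first $k$ voters include at least $2s_0k-s_0N$ core supporters. By Hoeffding's inequality and a union bound, $\Pr[\calC]\ge1-e^{-\Omega(N)}$. On $\calC$, every position that is reached satisfies
\begin{equation}\label{eq:turnout}
v+2s_0M\ge s_0N,
\end{equation}
and so every forecast that is used has $n\in[s_0N,N]$.

\section{Jury Theorems for a Single Round}

\subsection{A shared PPM}\label{sec:shared}

The \emph{leader} of an equilibrium is $A$ if $\mu\ge0$, and $B$ otherwise. We set $\Phi(\infty)=1$.

\begin{theorem}[Winning probability for a general PPM]\label{thm:shared}
Let the PPM be shared and $q$-tie-sensitive, and let $s_A,s_B$ be any continuous support functions. Let $(c_N)$ be thresholds of one-round equilibria, one for each large $N$, with $c_N\to c^*\in(0,q)$ and $s(c^*)>0$. Let $w_N$ be the winning probability of the leader. If $c^*$ is regular, then
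\[
\liminf_N w_N=\Phi(\ul z(c^*))\qquad\text{and}\qquad\limsup_N w_N=\Phi(\ol z(c^*)).
\]
At any other $c^*$, each of the two limits lies between the one-sided limits at $c^*$ of the corresponding function $\Phi\circ\ul z$ or $\Phi\circ\ol z$.
\end{theorem}
\begin{proof}
Let $n_N=Ns(c_N)$ and $m_N=|d(c_N)|/s(c_N)$. Then $n_N\to\infty$ and $n_{N+1}/n_N\to1$. By Lemma~\ref{lem:normal}, $w_N=\Phi(m_N\sqrt{n_N})+o(1)$.

Take $0<a<c^*<b<q$. For large $N$ we have $a<p(n_N,m_N)<b$. Since $p$ is non-increasing in the margin,
\begin{equation}\label{eq:sandwich}
\frac{W(n_N,b)}{\sqrt{n_N}}\le m_N\sqrt{n_N}\le\frac{W(n_N,a)}{\sqrt{n_N}} .
\end{equation}
For a fixed $c$, put $f(n)=W(n,c)/\sqrt n$. The ratio $f(n)/\sqrt n$ is non-increasing, because $p$ is non-increasing in the turnout. So for $n_N\le n\le n_{N+1}$,
\[
\sqrt{n_N/n_{N+1}}\;f(n_{N+1})\le f(n)\le\sqrt{n_{N+1}/n_N}\;f(n_N).
\]
Every large $n$ lies in such an interval. Hence $f$ has the same lower and upper limits along $(n_N)$ as along the reals. By \eqref{eq:sandwich}, $\liminf m_N\sqrt{n_N}\in[\ul z(b),\ul z(a)]$ and $\limsup m_N\sqrt{n_N}\in[\ol z(b),\ol z(a)]$. Now let $a\uparrow c^*$ and $b\downarrow c^*$.
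\end{proof}

With Example~\ref{ex:poly}, this recovers the three cases of~\cite[Proposition~6]{GM24}, with no assumption on how the supports cross. Example~\ref{ex:three} shows that a single PPM can exhibit all three cases, at different pivot points.

The speed of convergence of $c_N$ alone does not determine the outcome. If $d(c)$ is proportional to $(c-c^*)^3$ near $c^*$ and the PPM is Polynomial with $\gamma=1$, then $m_N=\Theta(1/N)$ and $|c_N-c^*|=\Theta(N^{-1/3})$. This is slow convergence in the sense of~\cite{MG26}, and yet $w_N\to\frac12$.

\begin{corollary}\label{cor:iff}
Fix a shared $q$-tie-sensitive PPM with weakly vanishing pivotality. Consider all support functions, and all sequences of one-round equilibria that converge to a pivot point in $(0,q)$.
\begin{itemize}
\item We have $w_N\to1$ in all of them iff $\liminf_n p(n,z/\sqrt n)\ge q$ for every $z>0$.
\item We have $w_N\to\frac12$ in all of them iff $\lim_n p(n,z/\sqrt n)=0$ for every $z>0$.
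\end{itemize}
\end{corollary}
\begin{proof}
The two conditions say that $\ul z\equiv\infty$ and that $\ol z\equiv0$ on $(0,q)$, respectively. So they are sufficient by Theorem~\ref{thm:shared}. If one of them fails, then by monotonicity it fails on an interval, and hence at a regular point $c^*$. Choose positive linear support functions that cross only at $c^*$. As in~\cite[Theorem~1]{GM24}, the function $c\mapsto p(Ns(c),|d(c)|/s(c))-c$ is positive at $c^*$. For any small $\eps>0$, it is negative at $c^*+\eps$ once $N$ is large. So there are equilibria converging to $c^*$, and Theorem~\ref{thm:shared} shows that they violate the conclusion.
\end{proof}

\subsection{Diverse PPMs}

When the PPMs differ there is no common cost threshold. The role of the pivot point passes to a lead, measured in standard deviations, at which the two camps turn out equally.

\begin{theorem}\label{thm:diverse}
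Suppose that $\sigma_T(z):=\lim_n S_T(n,z/\sqrt n)$ exists and is continuous on $(0,\infty)$ for $T\in\{A,B\}$. Let $\Delta=\sigma_A-\sigma_B$ and fix $z\in(0,\infty)$. If $\Phi(z)$ or $\Phi(-z)$ is the limit of $\WP_A$ along a sequence of one-round equilibria, then $\Delta(z)=0$. Conversely, if $\Delta$ takes both signs in every neighbourhood of $z$, then both $\Phi(z)$ and $\Phi(-z)$ are such limits.
\end{theorem}
\begin{proof}
The functions $z\mapsto S_T(n,z/\sqrt n)$ are monotone and have a continuous limit, so they converge locally uniformly. Suppose $\WP_A\to\Phi(\pm z)$. We have $n_N\ge2s_0N$, so Lemma~\ref{lem:normal} gives $|\mu_N|\sqrt{n_N}\to z$. Hence $D(n_N,|\mu_N|)\to\Delta(z)$. On the other hand, $|D(n_N,|\mu_N|)|\le|\mu_N|\to0$.

For the converse, take $0<z_1<z_2$ close to $z$ with $\Delta(z_1)\Delta(z_2)<0$. Apply Lemma~\ref{lem:exist} at $(0,0,N)$. The function $\zeta(m)=m\sqrt{\nu(m)}$ is continuous, with $\zeta(0)=0$ and $\zeta(1)\ge\sqrt{2s_0N}$. For large $N$ there is thus an interval $[m_1,m_2]$ that $\zeta$ maps into $[z_1,z_2]$, with $\zeta(m_j)=z_j$. Uniformly on this interval, $m=o(1)$ and $h(\pm m)/N=\Delta(\zeta(m))+o(1)$. So $h$ has a zero in $[m_1,m_2]$ and a zero in $[-m_2,-m_1]$. Let $z_1,z_2$ tend to $z$ slowly enough as $N$ grows, and apply Lemma~\ref{lem:normal}.
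\end{proof}

The hypothesis on $\sigma_T$ holds for every mixture of Polynomial PPMs with parameters $(q_i,\alpha_i,\beta_i)$. By dominated convergence, $\sigma_T(z)=\Pr[T_i=T,\ c_i\le\pi_i(z)]$. Here $\pi_i(z)$ equals $q_i$, $\min\{q_i,z^{-\alpha_i}\}$ or $0$ according as $\beta_i/\alpha_i$ is below, at or above $\frac12$.

\section{Jury Theorems with Interim Counts}

A single round fails when the lead that $A$ can sustain is no larger than the noise, which has order $\sqrt N$. Suppose, however, that many more than $\sqrt N$ voters are held back. If the first count is poor for $A$, the race looks closer, more of her costly supporters turn out, and the forecast lead is restored. What remains is the noise of the second group, which is much smaller. The argument can then be repeated.

For a lead $\ell>0$, define
\[
K_R(\ell):=\Big(\frac{\ell^{\,2^R}}{N}\Big)^{1/(2^R-1)} .
\]
In particular $K_1(\ell)=\ell^2/N$, and $K_R(\ell)\to\infty$ iff $\ell/N^{2^{-R}}\to\infty$.

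\begin{theorem}[Characterization for $R$ rounds]\label{thm:main}
Fix $R\ge1$ and an issue satisfying \eqref{eq:core}, with arbitrary and possibly diverse PPMs. Let $\lambda$ be a scale. There are constants $a,b>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item If $\lambda$ is a lower reach, then $\Err_R(N)\le(R+1)\exp\big(-aK_R(\lambda(N))\big)$. This is achieved by a fixed schedule that depends only on $N$, $R$ and the order of magnitude of $\lambda$.
\item If $\lambda$ is an upper reach, then $\Err_R(N)\ge\exp\big(-b-bK_R(\lambda(N))\big)$. If moreover $\lambda(N)=o(N^{2^{-R}})$, then $\liminf_N\Err_R(N)\ge2^{-R}$.
\end{enumerate}
\end{theorem}

Thus, if the issue has a lower and an upper reach of the same order $\lambda$, it admits a jury theorem in $R$ rounds if and only if $\lambda(N)/N^{2^{-R}}\to\infty$.

Both parts use the same benchmarks. Let $\ell=\ell(N)$ be any sequence with $\ell=\Theta(\lambda(N))$, and put $K=K_R(\ell)=\Theta(K_R(\lambda(N)))$. Define
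\begin{equation}\label{eq:H}
H_r:=K\,(N/K)^{2^{1-r}},\qquad r=1,\dots,R+1 .
\end{equation}
Since $\ell=o(N)$, we have $K/N=(\ell/N)^{2^R/(2^R-1)}\to0$. Therefore
\begin{equation}\label{eq:Hprops}
H_1=N,\qquad H_{R+1}=\ell\to\infty,\qquad H_{r+1}^2=KH_r,\qquad H_{r+1}=o(H_r).
\end{equation}
Let $(n_r,\mu_r)$ be the forecast in round $r$. Write $D_r=D(n_r,|\mu_r|)$, and let $F_r=\mu_rn_r$ be the forecast lead. Then
\begin{equation}\label{eq:dyn}
F_r=L_{r-1}+M_rD_r,\qquad L_r=L_{r-1}+N_rD_r+\xi_r ,
\end{equation}
where, given the history, $\xi_r$ is a centered sum of $N_r$ i.i.d.\ votes.

\subsection{Bounding the error from above}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Take $M_r=\lceil H_r\rceil$ for $r\le R$ and $M_{R+1}=0$, and always use the top forecast. There are constants $\delta>0$ and $C\ge1$ such that, for large $N$ and all $n\in[s_0N,N]$,
\[
D(n,\lambda(n)/n)\ge\delta\qquad\text{and}\qquad \ell/C\le\lambda(n)\le C\ell .
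\]

We claim that if the position $(v,L,M_r)$ satisfies \eqref{eq:turnout} and $L\ge-\delta M_r/2$, then
\begin{equation}\label{eq:claim}
F_r\ge s_0\ell/C .
\end{equation}
The continuous map $n\mapsto v+M_rS(n,\lambda(n)/n)$ sends the interval $[v+2s_0M_r,\,v+M_r]\subseteq[s_0N,N]$ into itself. So it has a fixed point $n_0$. Put $\mu_0=\lambda(n_0)/n_0$, so that $\nu(\mu_0)=n_0$. Since $\ell=o(H_R)$, for large $N$ we get
\[
h(\mu_0)\ge L+\delta M_r-\lambda(n_0)\ge\delta M_r/2-C\ell>0 .
\]
By Lemma~\ref{lem:exist}, $\mu_r\ge\mu_0\ge\ell/(CN)$. Together with $n_r\ge s_0N$, this proves \eqref{eq:claim}.

Now suppose that $\calC$ occurs and that
\begin{equation}\label{eq:events}
\xi_r\ge-\frac{\delta M_{r+1}}{2R}\quad\text{for all }r<R,\qquad\qquad \xi_R>-\frac{s_0\ell}{C}.
\end{equation}
Eliminating $D_r$ from \eqref{eq:dyn} gives
\begin{equation}\label{eq:convex}
L_r=\frac{M_{r+1}}{M_r}L_{r-1}+\frac{N_r}{M_r}F_r+\xi_r .
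\end{equation}
For $r<R$ and $F_r\ge0$, this implies $L_r/M_{r+1}\ge L_{r-1}/M_r-\delta/(2R)$. By induction, $L_{r-1}/M_r\ge-(r-1)\delta/(2R)$ and \eqref{eq:claim} hold in every round $r\le R$. Hence $L_R=F_R+\xi_R>0$, and $A$ wins.

Since $N_r\le2H_r$, \eqref{eq:Hprops} gives $M_{r+1}^2/N_r\ge K/2$ for $r<R$, and $\ell^2/N_R\ge K/2$. By Hoeffding's inequality, each of the $R$ conditions in \eqref{eq:events} fails with probability at most $e^{-\Omega(K)}$. The same bound holds for $\calC$, because $K=o(N)$.
\end{proof}

The proof selects the top forecast, but often less is needed. Suppose that $D(n,m)\ge\delta$ for \emph{all} $m\le\lambda(n)/n$ and large $n$. At the positions in the claim, every forecast with $\mu\ge0$ then has $F_r>\lambda(n_r)$, since otherwise $F_r=L+M_rD_r\ge\delta M_r/2>\lambda(n_r)$. So part 1 holds for every equilibrium that uses a forecast with $\mu\ge0$ whenever one exists.

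\subsection{Bounding the error from below}

The lower bound rests on two facts. The drift never lifts the lead of $A$ above the upper reach. Also, every schedule has a round whose noise can exceed all the votes still to come.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Take $\ell=\max\{\lambda(n):s_0N\le n\le N\}$. Fix any schedule with at most $R$ rounds and any equilibrium. All estimates below are uniform in these choices.

On $\calC$, in every round,
\begin{equation}\label{eq:cap}
L_r\le\max\{L_{r-1},\ell\}+\xi_r .
\end{equation}
If $D_r\le0$, this is immediate from \eqref{eq:dyn}. If $D_r>0$, then $|F_r|<\lambda(n_r)\le\ell$ by the definition of an upper reach. In that case $L_{r-1}+N_rD_r\le F_r<\ell$.

Let $\rho\le R$ be the first round with $M_{\rho+1}<H_{\rho+1}$. It exists because voting ends within $R$ rounds. Whether $\rho=r$ is determined by the history before round $r$. We have $M_\rho\ge H_\rho$, and so $N_\rho\ge H_\rho/2$ for large $N$. Put $x=(R+1)H_{\rho+1}$, and consider the event
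\[
\calE:=\{\xi_r\le\ell\text{ for all }r<\rho,\ \text{ and }\ \xi_\rho\le-x\}.
\]
On $\calE\cap\calC$, \eqref{eq:cap} gives $L_r\le(r+1)\ell$ for $r<\rho$. It then gives $L_\rho\le R\ell-x\le-H_{\rho+1}$. Fewer than $H_{\rho+1}$ voters remain, so $B$ wins.

It remains to bound $\Pr[\calE]$. In any round and after any history, $\xi_r\le\ell$ has probability at least $\frac12-o(1)$. Indeed, this event is certain if $N_r\le\ell/2$, and otherwise \eqref{eq:BE} applies since $\ell\to\infty$. In round $\rho$, \eqref{eq:Hprops} gives
\[
N_\rho\to\infty,\qquad x/N_\rho\to0,\qquad x^2/N_\rho\le2(R+1)^2K .
\]
By Lemma~\ref{lem:tail}, given the history, $\xi_\rho\le-x$ has probability at least
\[
\theta:=\tfrac12\exp\big(-(4+2(R+1)^2K)/s_0\big).
\]
If $K\to0$, then \eqref{eq:BE} allows us to take $\theta=\frac12-o(1)$ instead. At most $R-1$ rounds precede $\rho$, so successive conditioning yields $\Pr[\calE]\ge(\frac12-o(1))^{R-1}\theta$. Hence
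\[
1-\WP_A\ge\big(\tfrac12-o(1)\big)^{R-1}\theta-e^{-\Omega(N)} .
\]
Since $K=o(N)$, both statements follow.
\end{proof}

\subsection{The phase transition for Polynomial PPMs}

For an exponent $\gamma$, let
\[
\kappa_R(\gamma):=1-\frac{\gamma}{1-2^{-R}},\qquad\text{so that}\qquad K_R(N^{1-\gamma})=N^{\kappa_R(\gamma)} .
\]

\begin{corollary}\label{cor:poly}
Let the PPM be shared and Polynomial with exponent $\gamma$, and assume \eqref{eq:core}. Suppose that $d\le0$ on some interval $[0,c_0]$ with $c_0>0$, and that $d(c_1)>0$ for some $c_1\le q$. There are three cases:
\begin{itemize}
\item If $\gamma<1-2^{-R}$, then $\Err_R(N)=\exp\big(-\Theta(N^{\kappa_R(\gamma)})\big)$.
\item If $\gamma=1-2^{-R}$, then $\liminf_N\Err_R(N)>0$.
\item If $\gamma>1-2^{-R}$, then $\liminf_N\Err_R(N)\ge2^{-R}$.
\end{itemize}
In particular, a jury theorem holds for some fixed number of rounds if and only if $\alpha>\beta$.
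\end{corollary}
\begin{proof}
At $m=c^{-1/\alpha}n^{-\gamma}$ we have $p(n,m)=\min\{q,c\}$. If $\gamma<1$, then $c_1^{-1/\alpha}n^{1-\gamma}$ is therefore a lower reach, and $c_0^{-1/\alpha}n^{1-\gamma}$ is an upper reach. If $\gamma\ge1$, then $1+\ln n$ is an upper reach. Apply Theorem~\ref{thm:main}.
\end{proof}

The assumption on $c_0$ holds whenever $B$ has more core supporters than $A$. In the first case, taking $\ell=N^{1-\gamma}$ in \eqref{eq:H} gives the schedule
\begin{equation}\label{eq:schedule}
M_r=\big\lceil N^{\kappa+(1-\kappa)2^{1-r}}\big\rceil\quad(r\le R),\qquad \kappa=\kappa_R(\gamma).
\end{equation}
It requires no knowledge of the costs. The constant $2^{-R}$ in the third case is also best possible, as the next proposition shows. Its proof is in the Appendix.

\begin{proposition}\label{prop:tight}
In the setting of Corollary~\ref{cor:poly}, suppose that $d=0$ on $[0,c_0]$ and $d>0$ on $(c_0,q]$. If $\gamma>1-2^{-R}$, then $\Err_R(N)\to2^{-R}$.
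\end{proposition}

Now let every voter have her own Polynomial PPM, with parameters that may be correlated with her cost and her preference. Put $\gamma_i=\beta_i/\alpha_i$. Let $\tau_i=1$ if $T_i=A$, and $\tau_i=-1$ otherwise. Define
\[
G(g):=\E\big[\tau_i\cdot\mathbf 1\{c_i=0,\ \text{or}\ c_i\le q_i\text{ and }\gamma_i\le g\}\big].
\]
This is the net support for $A$ when the non-core voters are admitted in increasing order of their exponents.

\begin{corollary}\label{cor:mixed}
Assume \eqref{eq:core} and that $\gamma_i$ has no atoms. Suppose that for some $\gamma^*\in(0,1)$ and $\eps>0$, we have $G<0$ on $[0,\gamma^*)$ and $G>0$ on $(\gamma^*,\gamma^*+\eps)$. If $\gamma^*<1-2^{-R}$, then $\Err_R(N)=\exp\big(-N^{\kappa_R(\gamma^*)+o(1)}\big)$. If $\gamma^*>1-2^{-R}$, then $\liminf_N\Err_R(N)\ge2^{-R}$.
\end{corollary}
\begin{proof}
Let $n_k\to\infty$ and $0\le g_k\to g$. The value $p_i(n_k,n_k^{-g_k})=\min\{q_i,n_k^{\alpha_i(g_k-\gamma_i)}\}$ is eventually $q_i$ if $\gamma_i<g$, and tends to $0$ if $\gamma_i>g$. By dominated convergence, $D(n_k,n_k^{-g_k})\to G(g)$. So $n^{1-g}$ is a lower reach for $g$ slightly above $\gamma^*$.

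For $0<g<\gamma^*$, the scale $n^{1-g}$ is an upper reach. Otherwise there would be $n_k\to\infty$ and $g_k\in[0,g]$ with $D(n_k,n_k^{-g_k})>0$. A limit point $g'$ of $(g_k)$ would then have $G(g')\ge0$, a contradiction. Apply Theorem~\ref{thm:main} on both sides of $\gamma^*$, and let $g\to\gamma^*$.
\end{proof}

\section{Far-Sighted Voters}\label{sec:far}

A forecast ignores the fact that later voters will revise it. We now show that the threshold $1-2^{-R}$ persists when voters take this into account. Consider a shared PPM and a fixed schedule with exactly $R$ rounds. A \emph{far-sighted equilibrium} assigns to every history a threshold $c=p(n,|F|/n)$. Here $n$ and $F$ are the true conditional expectations of $V_R$ and $L_R$, given the history and the thresholds assigned to the current and later rounds. A sequence of such equilibria is \emph{non-trivial} if there is a $c_0>0$ such that, with probability tending to one, all the thresholds used are at least $c_0$.

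\begin{theorem}\label{thm:far}
Let $R\ge2$, let the PPM be shared and Polynomial with exponent $\gamma$, and assume \eqref{eq:core}.
\begin{enumerate}
\item Suppose that $\gamma<1-2^{-R}$, and that $d$ is strictly increasing near a pivot point $c^*<q$. Then the schedule \eqref{eq:schedule} has non-trivial far-sighted equilibria with $\WP_A\to1$.
\item Suppose that $\gamma\ge1-2^{-R}$. Then $\WP_A\to\frac12$ along every non-trivial sequence of far-sighted equilibria, for any fixed schedules with $R$ rounds.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part 1 is a backward induction, in which each round leaves a deficit that the next round can close at almost the same threshold. For part 2, a non-trivial equilibrium needs every round to be large enough to absorb the noise of the previous one. The last round is then so large that its own noise decides the election.

\section{An Example}

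We return to the running example of~\cite{GM24}, where $s_A(c)=0.1+c/2$ and $s_B(c)=0.4$. Candidate $A$ is preferred by $60\%$ of the population, and the only pivot point is $0.6$. Let $q=\alpha=1$. Table~\ref{tab} lists the consequences of Theorem~\ref{thm:shared} and Corollary~\ref{cor:poly}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & $R=1$ & $R=2$ & $R=3$\\
\midrule
$\beta=1/2$ & $\to\Phi(-5/3)\approx0.048$ & $\exp(-\Theta(N^{1/3}))$ & $\exp(-\Theta(N^{3/7}))$\\
$\beta=2/3$ & $\to1/2$ & $\exp(-\Theta(N^{1/9}))$ & $\exp(-\Theta(N^{5/21}))$\\
$\beta=4/5$ & $\to1/2$ & $\ge1/4-o(1)$ & $\exp(-\Theta(N^{3/35}))$\\
\bottomrule
\end{tabular}
\caption{The least error probability $\Err_R(N)$ in the example, as $N\to\infty$.}
\label{tab}
\end{table}

For $\beta=\frac12$ and $R=2$, the count is published once, when $\lceil N^{2/3}\rceil$ voters remain. The supports cross only once, so the remark after the proof of part 1 of Theorem~\ref{thm:main} applies. It is enough that the voters adopt a forecast with $\mu\ge0$ whenever there is one.

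Suppose instead that each voter draws $\beta_i$ uniformly from $(0,1)$, independently of her cost and preference. Then $G(g)=-0.3+g/2$ on $[0,1]$, and $\gamma^*=0.6$. By Corollary~\ref{cor:mixed}, one round has error at least $\frac12-o(1)$, whereas two rounds achieve $\exp(-N^{1/5+o(1)})$.

\section{Conclusion}

Under abstention, a jury theorem depends on comparing two quantities. One is the lead at which the better candidate still attracts more voters than her rival. The other is the part of the noise that no later voter can answer. This part has order $\sqrt N$ in a single round, and order $N^{2^{-R}}$ under the best schedule with $R$ rounds. For Polynomial PPMs under the assumptions of Corollary~\ref{cor:poly}, a fixed number of interim counts therefore extends the jury theorem from $\alpha>2\beta$ to $\alpha>\beta$, and no further.

We have not determined the exact limit of the error at the critical exponent for $R\ge2$, or what is possible when $R$ grows with $N$. It would also be interesting to find a schedule, or a model of how forecasts are formed, that removes the equilibria in which everyone expects $B$ to win.

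\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We may assume $n\ge1$. Write $S=S(n,|\mu|)$ and $z=\mu\sqrt n$. The lead of $A$ has mean $\mu n$ and variance $\sigma^2=n(1-S\mu^2)$.

If $|\mu|\ge\frac12$, then by Chebyshev's inequality both $\WP_A$ and $\Phi(z)$ are within $4/n$ of $\mathbf 1\{\mu>0\}$. If $|\mu|<\frac12$, then $\sigma^2\ge3n/4$, and \eqref{eq:BE} gives $|\WP_A-\Phi(\mu n/\sigma)|=O(1/\sqrt n)$. Moreover, $|z|\le|\mu n/\sigma|\le|z|(1+\mu^2)$. Hence
\[
|\Phi(\mu n/\sigma)-\Phi(z)|\le\Phi'(z)\,|z|\,\mu^2=\Phi'(z)\,|z|^3/n\le1/n .
\]
The statement for $B$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $P$ be the law of the $k$ variables, and put $\eta=(x+2\sqrt k)/(2k)\le s_0$. Let $Q$ be the product law obtained by moving mass $\eta$ from $1$ to $-1$ in each coordinate. Under $Q$, the same random variable $\xi$ has mean $-x-2\sqrt k$ and variance at most $k$. So $Q[\xi\le-x]\ge\frac34$ by Chebyshev's inequality. By Cauchy--Schwarz,
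\[
\tfrac9{16}\le P[\xi\le-x]\cdot\E_P\big[(dQ/dP)^2\big]\le P[\xi\le-x]\cdot(1+2\eta^2/s_0)^k .
\]
The claim follows since $2k\eta^2\le4+x^2/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
The lower bound is Corollary~\ref{cor:poly}. For the upper bound, take $M_r=\lceil N^{(2/3)^{r-1}}\rceil$ for $r\le R$, and use the top forecasts. We show by induction that, with probability $1-o(1)$,
\[
L_{r-1}\ge-M_r^{4/5}\qquad\text{and}\qquad L_r\ge\xi_r-o(\sqrt{M_r})\qquad\text{for all }r\le R .
\]
The first inequality holds for $r=1$. Whenever it holds, $h(0)=L_{r-1}+M_rd(q)>0$, and so $F_r\ge0$. Then \eqref{eq:convex} gives $L_r\ge\xi_r-O(M_r^{7/15})$, which is the second inequality. If $r<R$, then $M_{r+1}^{4/5}=\Theta(M_r^{8/15})$. So Hoeffding's inequality gives the first inequality for $r+1$.

Here $D\ge0$ everywhere, so $L_R\ge L_r+\sum_{j>r}\xi_j$. The last sum is $o(\sqrt{M_r})$ with probability $1-o(1)$. Hence there are $\eps_N\to0$ such that, outside an event of probability $o(1)$, $A$ wins unless $\xi_r\le\eps_N\sqrt{M_r}$ in every round. Since $N_r/M_r\to1$, \eqref{eq:BE} shows that each of these $R$ events has conditional probability $\frac12+o(1)$.
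\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
In terms of the expected turnout $n$ and lead $F$, the perceived pivotality is
\begin{equation}\label{eq:pF}
\min\big\{q,\ (n^{1-\gamma}/|F|)^\alpha\big\}.
\end{equation}

\textbf{Part 1.} We choose the thresholds backwards from the last round. Fix a history, and suppose that all later thresholds have been chosen. The expectations $n(c)$ and $F(c)$ are then polynomials in $s_A(c)$ and $s_B(c)$, where $c$ is the current threshold. Let $P(c)$ be the value of \eqref{eq:pF} at $(n(c),F(c))$. It is a continuous map of $[0,1]$ into itself, so it has a fixed point. We have to choose among the fixed points.

Let $\delta_r=8^{r-1}\delta_1$. Take $\delta_1>0$ so small that $d$ maps a closed interval $J\subset(0,q)$ around $c^*$ increasingly onto $[-2\delta_R,2\delta_R]$, and let $\psi$ be the inverse map. Call a history before round $r$ \emph{good} if $|L_{r-1}|\le\delta_rM_r$ and, when $r\ge2$, also $V_{r-1}\ge s_0N$. At all other histories choose any fixed point. We show that at good histories there is a fixed point $c\in J$ such that, uniformly over these histories,
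\begin{equation}\label{eq:ind}
F(c)>0\qquad\text{and}\qquad c=\psi(-L_{r-1}/M_r)+o(1).
\end{equation}
We also show that for $r<R$ the next history is then good with probability $1-o(1)$. As $c<q$, \eqref{eq:pF} and \eqref{eq:ind} imply $F(c)=c^{-1/\alpha}n(c)^{1-\gamma}$. Write $L=L_{r-1}$. By \eqref{eq:Hprops}, $M_{r+1}=o(M_r)$ and $N^{1-\gamma}=o(M_R)$.

Let $r=R$, so that $F(c)=L+M_Rd(c)$. At $c=\psi(-L/M_R)$ we have $F=0$, and thus $P(c)=q>c$. At $c=\psi(2\delta_R)$ we have $F\ge\delta_RM_R$, and thus $P(c)=o(1)<c$. There is a fixed point strictly between the two. It has $0<F=O(N^{1-\gamma})=o(M_R)$, which gives \eqref{eq:ind}.

Let $r<R$. For $|t|\le4\delta_r$, define $c(t)\in J$ by $L+N_rd(c(t))=-tM_{r+1}$. Then $d(c(t))=-L/M_r+o(1)$, and in particular $|d(c(t))|\le2\delta_r$. Suppose that round $r$ uses the threshold $c(t)$. Recall that $M_{r+1}^2/N_r\ge N^{\kappa}/2$ and $M_{r+1}=o(N)$. By Hoeffding's inequality, with probability $1-o(1/N)$ and uniformly in $t$,
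\[
L_r=-(t+o(1))M_{r+1},\qquad V_r=(1+o(1))\,n(c(t)),\qquad V_r\ge s_0N .
\]
(For $r=1$, the last bound uses $s\ge2s_0$ and $N_1/N\to1$.) On this event the next history is good. By induction, its threshold is $\psi(t)+o(1)$. Its expected final turnout is within $M_{r+1}$ of $V_r$, so its expected final lead is $(1+o(1))\psi(t)^{-1/\alpha}n(c(t))^{1-\gamma}$. The complementary event contributes $o(1)$ to $F(c(t))$, since all leads are at most $N$ in absolute value. Averaging over the next history, we obtain
\[
F(c(t))=(1+o(1))\,\psi(t)^{-1/\alpha}n(c(t))^{1-\gamma}>0,\qquad\text{and hence}\qquad P(c(t))=\psi(t)+o(1).
\]
Since $c(t)\in[\psi(-2\delta_r),\psi(2\delta_r)]$, the difference $P(c(t))-c(t)$ is negative at $t=-4\delta_r$ and positive at $t=4\delta_r$. A zero between them is the required fixed point.

The initial history is good. So with probability $1-o(1)$ all the histories reached are good, all thresholds used lie in $J$, and the last round has $F=\Omega(N^{1-\gamma})$. Then $F^2/N_R=\Omega(N^\kappa)$, and Hoeffding's inequality gives $\WP_A\to1$.

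\textbf{Part 2.} Let $\Lambda=N^{2^{-R}}$, and let $F_r$ be the expected final lead at the start of round $r$. By \eqref{eq:pF}, a threshold of at least $c_0$ forces $|F_r|\le c_0^{-1/\alpha}n^{1-\gamma}$. Since $1-\gamma\le2^{-R}$, and $n\in[s_0N,N]$ on $\calC$, there is a constant $C$ such that with probability $1-o(1)$ we have $|F_r|\le C\Lambda$ for all $r$. Also $|F_{r+1}-L_r|\le M_{r+1}$. Put $U_r=\Lambda+M_r$. Then for each $r<R$, with probability $1-o(1)$,
\begin{equation}\label{eq:confine}
|L_r|\le(C+1)U_{r+1}.
\end{equation}
It follows that $\sqrt{N_r}=o(U_{r+1})$. Otherwise, along a subsequence, $N_r\to\infty$ and \eqref{eq:confine} confines $L_r$ to an interval of length $O(\sqrt{N_r})$. By \eqref{eq:BE}, the conditional probability of this is bounded away from one.

Therefore $U_r=N_r+U_{r+1}=o(U_{r+1}^2)$ for all $r<R$. Iterating gives $N\le U_1=o\big(U_R^{2^{R-1}}\big)$, that is, $\Lambda^2=o(U_R)$. Hence $\Lambda=o(\sqrt{N_R})$. Given the history before the last round, $L_R$ has mean $F_R$ and standard deviation $\Theta(\sqrt{N_R})$. With probability $1-o(1)$ this mean is $O(\Lambda)$, so \eqref{eq:BE} gives $\WP_A\to\frac12$.
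\end{proof}

\end{document}
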